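# A Linear Law for the Cost of Search-Based Lifted Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When lifted search applies to a Markov logic network, its cost is polynomial in the domain size $n$. Smith and Gogate showed how to read the degree $w$ of this polynomial off a lifted And/Or schematic. Their bound describes one algorithm, and leaves open whether others, samplers in particular, can do fundamentally better. We prove, with no complexity assumption, that there is a constant $\alpha\in[0,1]$ such that the optimal worst-case exponent for fixed models of degree $w$ is $\alpha w+O(1)$. The same constant governs computing the partition function to high precision and estimating it within a factor $2^{n^K}$. The proof identifies what lifted search computes: schematics and first-order arithmetic with counting simulate each other, and degree corresponds to number of variables up to an additive constant. We also show that $\alpha>0$ unless elliptic-curve discrete logarithms take subexponential time, and that $\alpha=1$ if exhaustive search is optimal for even one logspace-checkable search problem with linear-length instances.

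## 1 Introduction

Lifted inference algorithms such as probabilistic theorem proving [6] treat interchangeable objects as a group. Whether they are usable depends on the degree of their polynomial running time. Several structural parameters bound this degree from above: the lifted width of a first-order decomposition tree [16], the induced lifted width of a schematic [15], and, for two-variable logic, the boundary profile width [20] (see also [17]). When the degree is too large, the usual remedy is lifted importance sampling [7], which Smith and Gogate [15] combine with exact search to trade accuracy for time.

These results do not say whether width measures the difficulty of inference itself, or whether giving up accuracy reduces that difficulty. The closest lower bounds answer other questions. Jaeger [10] and Beame et al. [2] show, under complexity assumptions, that some models have no polynomial-time algorithm at all. Beame et al. also prove hardness when a two-variable model is part of the input, and Cozman and Mauá [5] characterize the expressive power of relational Bayesian networks that need not be liftable. To our knowledge, the optimal exponent for *fixed models that lifted search already solves* has not been characterized. We make three contributions.

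1. We characterize the computational power of lifted search. Every $k$-variable sentence of arithmetic with counting is decided by a marginal of one fixed model of degree at most $\max(k,11)$. Conversely, every model of degree $w$ can be evaluated with $w+O(1)$ variables. Our models use only clauses with finite real weights.
2. We prove the linear law (Theorem 4.4). The optimal worst-case exponent at degree $w$ lies between $\alpha(w-c)$ and $\alpha(w+c)$ for absolute constants $\alpha$ and $c$, for precise and for very rough inference alike. Growth such as $\sqrt w$ or $w/\log w$ is impossible.
3. We apply the law to sampling. A sampler that improves the slope on all models yields a precise algorithm with the same slope. We give two independent conditions under which $\alpha>0$, and show that the exponent of an individual model is then uncomputable.

We do not determine $\alpha$; proving $\alpha>0$ would separate P from PSPACE. None of our results uses the Exponential Time Hypothesis, whose refutation has recently been reported (see [12]). Complete proofs are in the supplementary material.

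## 2 Background and Terminology

We write $[n]=\{0,\dots,n\}$, and $[A]\in\{0,1\}$ for the truth value of a statement $A$. Estimates are for large $n$ and are uniform in all variables and parameters. Their constants may depend on the fixed model or formula.

**Schematics.** A Markov logic network (MLN) is a finite set of clauses $f$ with weights $\ln\lambda_f$. We take each $\lambda_f$ to be a positive rational. The partition function $Z$ is the sum over worlds of $\prod_f\lambda_f^{N_f}$, where $N_f$ counts the true groundings of $f$. Evidence splits each domain into *blocks* of interchangeable objects.

A schematic [15] is a rooted tree that prescribes how to compute $Z$. An Or node is either a *counting node*, which conditions on a predicate over one block, or a *Boolean node*, which conditions on a single atom. An And node carries clauses and has independent children. An edge out of an And node may carry a *decomposer*: a logical variable whose values index independent copies of the subtree.

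The *context* of a node $u$ consists of the Or nodes above $u$ that are mentioned by a clause at or below $u$. Its *cluster* is its context together with $u$. If $t$ unobserved counting nodes of a context or cluster count over a block, they split it into $2^t$ *cells*. The value of a node depends on the cell sizes of its context. It also depends on a finite state, which records the Boolean atoms and the cells of decomposed objects.

Let $h_i$ be the cell sizes of the relevant block in the context of $u$. Counting nodes and And nodes satisfy, respectively,

$$V_u=\sum_{0\le v_i\le h_i}\ \prod_i\binom{h_i}{v_i}\,V_{u'},\qquad V_u=\prod_{f\text{ at }u}\lambda_f^{N_f}\prod_{u'}W_{u'}.\tag{1}$$

Here $u'$ ranges over children, and each $N_f$ is an integer polynomial in the cell sizes. On a plain edge $W_{u'}=V_{u'}$. On a decomposer edge $W_{u'}=\prod_iV_{u',i}^{h_i}$, where $i$ is the cell of the decomposed object. A Boolean node adds two values.

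The *degree* of a schematic is

$$w=\max_{\text{clusters }C}\ \sum_{\text{blocks }\beta}\left(2^{t(C,\beta)}-1\right),$$

where $t(C,\beta)$ is the number of unobserved counting nodes of $C$ over $\beta$. This is the degree of the cost polynomial of [15, Section 4]. Thus (1) has $O(n^w)$ subproblems when blocks have size at most $n$.

**Inference Tasks.** A *model* is an MLN with a schematic whose block sizes are left open. An *instance* gives, in binary, a common domain size $n$ and the block sizes, which may be zero. (Our upper bounds also hold for unequal domains of size at most $n$.) We consider three tasks.

- PRECISE: output $Z$ in floating point with relative error at most $2^{-(\log_2 n)^2}$.
- ROUGH$_K$, for a fixed integer $K\ge1$: output $Z$ within a factor $2^{n^K}$.
- QUERY: output the probability of a designated nullary atom $Q$ within $\pm1/3$.

The *exponent* of a problem is the infimum of those $d\geq0$ for which a randomized random-access algorithm solves it in time $O(n^d)$ with probability at least $2/3$. For a task $\mathcal T$, let $\theta_{\mathcal T}(w)$ be the supremum of its exponent over models of degree at most $w$. The algorithm may be tailored to the model.

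**Counting Arithmetic.** Formulas are interpreted over $[n]$ and may mention any fixed number of *parameters* $e_1,e_2,\ldots\in[n]$. They are built from atoms $x<y$, $x+y=z$ and $xy=z$, Boolean connectives, and the quantifier

$$\mathsf{More}\,x\,(\phi,\psi)\quad\Longleftrightarrow\quad\#\{x:\phi\}>\#\{x:\psi\}.$$

This quantifier expresses both $\exists$ and majority.

A formula has *width* at most $k$ if every subformula has at most $k$ free variables, and every subformula that begins with a quantifier has at most $k-1$. Equivalently, it can be written with $k$ variable names. Parameters do not count toward width.

Let $\tau(k)$ be the supremum, over sentences of width at most $k$, of the exponent of deciding the sentence from $n$ and its parameters. Bottom-up evaluation gives $\tau(k)\le k$. We use two known results.

**Fact 2.1** ([1, 8, 9]) *With relation symbols for the input, these formulas define exactly DLOGTIME-uniform $\mathrm{TC}^0$. This class contains comparison, iterated addition, iterated multiplication and division of binary integers. The relation "bit $i$ of $x$ is 1" is definable.*

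**Fact 2.2** (Nepomnjaščiĭ [13]) *For every logspace language $\mathcal L$ and constant $a$, one formula decides, for large $n$, whether a string of length at most $(\log n)^a$ belongs to $\mathcal L$. The string is given by its length and a unary relation.*

## 3 Compiling Arithmetic into Schematics

We want a schematic that evaluates a given sentence. Two features of (1) stand in the way. It has no subtraction or division, so a subproblem cannot be negated or normalized. And every sum over a count carries binomial coefficients, whereas a quantifier must weigh all values equally.

The standard elimination of quantifiers uses negative multiplicative weights [19], which would not give a probability distribution. Buchman and Poole [4] show that representing aggregators in MLNs without side effects is a real obstacle. We therefore build an approximate simulation from the following operations.

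**Definition** A *lifted expression* has count variables over $[n]$, Boolean variables and parameters. We write $F_1,F_0$ for $F$ with a distinguished Boolean variable $b$ fixed to $1,0$. Such substitutions are allowed in expressions. The constructors are:

- (E1) $2^P$, for an integer polynomial $P$ in $n$, the variables and the parameters;
- (E2) $FG$, $\ \sum_bF$ and $\sum_{x=0}^n\binom nxF$;
- (E3) $F^n$ and $\mathrm{Plate}_x(F)=(F_1+2^{-n}F_0)^x(F_0+2^{-n}F_1)^{n-x}$;
- (E4) for a count variable or parameter $x$,
$$\mathrm{Pick}(b,x)=\sum_{i,j}\binom xi\binom{n-x}j2^{-n^2\left((i-b)^2+(j-1+b)^2\right)}.$$

Its *width* is the largest number of free count variables in a subexpression, counting $x$ as free in the body of $\sum_x$.

**Lemma 3.1** *Let $w\ge3$, and let $F$ be an expression of width at most $w$ whose only free variable is the Boolean $b$. There is a model of degree at most $w$ in which $\Pr(Q)=F_1/(F_0+F_1)$. Its weights are integer multiples of $\ln2$, and each parameter is the size of an observed unary predicate.*

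**3.1 Coins.** We make negation available by carrying a probability and its complement together. Their common normalizer depends on $n$ alone, so it cannot bias the rest of the model. This view is borrowed from Bernoulli factories [11].

**Definition** A $[0,1]$-valued function $p$ of $n$, variables and parameters is a *$w$-coin* if the following holds for every $K$. There are a function $C(n)>0$ and an expression $F$ of width at most $w$, in the variables of $p$ and a fresh Boolean $b$, such that

$$F_1=C(n)\big(p+O(n^{-K})\big),\qquad F_0=C(n)\big(1-p+O(n^{-K})\big).$$

We call $K$ the *accuracy* of $F$.

**Lemma 3.2** *Let $w\ge3$, and suppose that at most $w$ count variables occur in each part.*

*(a) The functions $x/n$ and $1/n$, and Boolean variables, are $w$-coins. If $p_1,\dots,p_t$ are $w$-coins and $g:[0,1]^t\to[0,1]$ is multi-affine with rational coefficients, then $g(p_1,\dots,p_t)$ is a $w$-coin.*

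*(b) Let $p,q$ be $w$-coins, both of which may depend on $x$. Suppose that $\nu=\sum_x\binom nxp^x(1-p)^{n-x}$ depends only on $n$ and is at least 1. Then $\nu^{-1}\sum_x\binom nxp^x(1-p)^{n-x}q$ is a $w$-coin.*

*(c) For every rational polynomial $P$ in $n$, $1/n$ and the variables, and every $K$, some expression of width at most $w$ equals $C(n)e^P(1+O(n^{-K}))$.*

**3.2 Thresholds.** The main step is a threshold whose two outcomes have constant total weight. Put

$$\kappa(t)=e^{-t^4},\qquad\Phi(t)=\int_{-\infty}^t\kappa\Big/\int_{-\infty}^\infty\kappa .$$

Lemma 3.2(c) provides the bump $\kappa$, and also lets us cancel binomial coefficients near their peak. Two counts then behave like uniformly weighted lattice coordinates $(u,v)$. The map $(u,v)\mapsto u^2+v^2$ sends area to a multiple of length on a *half*-line. Summing a bump in $u^2+v^2$ therefore produces a step.

**Lemma 3.3** *The function $\sigma(j)=\Phi\big((2j-n)/n^{3/4}\big)$ is a 3-coin.*

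Flipping a coin $n$ times and applying $\sigma$ to the number of heads multiplies a small bias by order $n^{1/4}$. We iterate this, as in Valiant's amplification method [18].

**Lemma 3.4** *Let $w\ge3$, and let $p$ be a $w$-coin with at most $w-1$ count variables. If $|p-\frac12|\ge n^{-d}$ everywhere for a constant $d$, then $[p>\frac12]$ is a $w$-coin. In particular, $[P>0]$ and $[P=0]$ are $w$-coins for every integer polynomial $P$ with at most $w-1$ count variables.*

**3.3 Quantifiers.** Taking $p=x/n$ in Lemma 3.2(b) gives the count $x$ the weight

$$\mu(x)=\binom nx(x/n)^x(1-x/n)^{n-x}.$$

This is uniform up to a factor $O(\sqrt n)$, which a further coin removes.

**Lemma 3.5** *There is an 11-coin $\omega(x)$ with $(n+1)\mu(x)\omega(x)=1+O(n^{-3/2})$.*

A counting quantifier now becomes an average followed by a threshold. The auxiliary counts of one quantifier are not in the context of its subformulas, so width does not accumulate.

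**Theorem 3.6** *Let $k\ge11$. The truth value of every formula of width at most $k$ is a $k$-coin. For every sentence $\phi$ of width at most $k$ and every $K$, one can compute a model of degree at most $k$ in which, for all large $n$ and all parameter values, $Q$ agrees with $\phi$ with odds at least $2^{n^{K+1}}$.*

**Example** "The largest element is prime" has width 3. Hence one fixed MLN, with a schematic of degree at most 11, has a query atom that is almost surely true for large prime populations and almost surely false for large composite ones.

## 4 Complexity Analysis

**4.1 Evaluating a Schematic in Arithmetic.** The converse simulation may spend only a constant number of extra variables. We therefore store each number as a relation on bit positions.

**Definition** A *$w$-program* builds integer-valued functions from $1$, $n$, parameters and variables over $[n]$. It uses finitely many of these operations:

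- $+$, $-$, $\times$, integer division, comparison and bit length;
- $f^g$ for $g\in[n]$, and $\binom fg$ for $f,g\in[n]$;
- $\sum_x$, $\max_x$ and renaming of variables.

Arguments out of range give 0. Every intermediate function must have at most $w$ variables and, for large $n$, values of at most $n^2$ bits.

**Lemma 4.1** *There is an absolute constant $c_0$ such that the sign and bits of the output of every $w$-program are defined, for large $n$, by formulas of width at most $w+c_0$.*

**Theorem 4.2** *For every model of degree $w$, the task PRECISE is solved by $w$-programs. For each fixed $a$, a $w$-program also computes $Z\bmod\ell$ for every prime $\ell\le n^a$ that divides no numerator or denominator of a $\lambda_f$. Here $\ell$ and the residues of the $\lambda_f^{\pm1}$ are supplied, digit by digit, as parameters.*

**4.2 Changing the Radix.** One number of size $n^r$ is equivalent to $r$ numbers of size $n$. This standard padding idea applies in both directions.

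**Lemma 4.3** *For all integers $r,k\ge1$,*
$$r\,\tau(k)\le\tau(rk+c_0)\qquad\text{and}\qquad\tau(rk)\le r\,\tau(k+c_0+1).$$

**4.3 Overall Complexity.** The two simulations tie $\theta$ to $\tau$, and Lemma 4.3 forces $\tau$ to be linear. This gives our main result.

**Theorem 4.4 (Linear law)** *There are absolute constants $\alpha\in[0,1]$ and $c$ such that, for every $w$ and each task $\mathcal T$ among PRECISE, ROUGH$_K$ and QUERY,*

$$\alpha(w-c)\ \le\ \theta_{\mathcal T}(w)\ \le\ \alpha(w+c).$$

*Moreover, $\alpha=\lim_{k\to\infty}\tau(k)/k$.*

There are thus only two possibilities. If $\alpha=0$, every model with a schematic can be solved precisely in time $O(n^\varepsilon)$ for every $\varepsilon>0$. If even one model has a positive exponent, then $\alpha>0$, and the optimal worst-case cost is a fixed power of the bound in [15], up to a fixed polynomial factor. The same proof works for deterministic algorithms, with a possibly larger $\alpha$.

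A fixed sentence can be evaluated in $O(\log n)$ space, which is linear in the length of its binary input. This is why $\alpha>0$ implies P $\ne$ PSPACE.

## 5 An Application: Limits of Lifted Sampling

**5.1 Accuracy versus Time.** Suppose a Rao-Blackwellised sampler draws $n^t$ samples at cost $n^s$ each, including proposal construction and exact subproblems. To estimate $Z$ within even a factor $2^{n^K}$ on all models of degree $w$, it needs $s+t\ge\alpha(w-c)$, whatever its proposals and cutsets are. Conversely, any general gain by a sampler carries over to precise inference.

**Corollary 5.1** *Suppose that $\theta_{\mathrm{ROUGH}_K}(w)\le\beta w+o(w)$ for some $K$. Then every model of degree $w$ has PRECISE exponent at most $\beta(w+c)$. If its clauses and predicates have at most $v\ge1$ logical variables, its exact partition function, a rational with $O(n^v)$ bits, can be computed with exponent at most $v+\beta(w+c)$.*

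**5.2 The Value of the Constant.** Fix a logspace language $\mathcal L$ and an integer $a\geq1$. The associated *search problem* asks, given $y\in\{0,1\}^{am}$, whether $xy\in\mathcal L$ for some $x\in\{0,1\}^m$. Key search for a cipher computable in logspace has this form.

**Theorem 5.2** *If some such problem has no randomized algorithm with running time $O(2^{\delta'm})$ for any $\delta'<\delta$, then $\alpha\ge\delta$. In that case there are constants $v,c'$ such that, for every $r$, some model of degree at most $r+c'$, with at most $v$ logical variables per clause, has QUERY exponent at least $\delta r$.*

If $\delta=1$, lifted And/Or search is worst-case optimal among all algorithms, up to a fixed polynomial factor. The hard models have ground networks of size $O(n^v)$. So for any $\delta>0$, the lower bounds exceed every fixed power of the ground size as $r$ grows.

**Theorem 5.3** *If $\alpha=0$, then for every $\varepsilon>0$, discrete logarithms on elliptic curves of prime order over prime fields $\mathbb F_p$ can be computed in randomized time $O(p^\varepsilon)$.*

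**5.3 Individual Models.** The linear law concerns the worst model of each degree. No computable parameter can be tight for every model.

**Theorem 5.4** *Suppose $\alpha>0$. For every $d$, no algorithm distinguishes models with QUERY exponent $0$ from models with QUERY exponent greater than $d$.*

## 6 Conclusions and Future Work

Lifted conditioning and decomposition have the computational power of first-order arithmetic with counting, and the degree of a schematic plays the role of the number of variables. As a result, the degree determines the optimal worst-case exponent of inference up to one universal slope and an additive constant. Approximation does not change the slope.

Our hard models are artificial and nest decomposers deeply, and our estimates are asymptotic. They do not rule out large gains from sampling on particular models. Whether exact inference in fixed two-variable models obeys a similar law remains open, as does the value of $\alpha$.

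---

# Supplementary Material

## A Correctness of the Compilation

**A.1 From Expressions to Models (Lemma 3.1).**

Proof: Rename bound variables apart. Give a separate domain of size $n$ to each count variable, each parameter and each occurrence of $F^n$, and add one spare domain. A parameter $e$ becomes an observed predicate $R_e$ that holds of $e$ objects. Each domain also has an observed predicate $\mathit{All}$ that holds everywhere. Place these predicates, and the atom $Q$ representing $b$, at the top of the schematic.

Each occurrence of (E3) introduces a logical variable $z$. It ranges over its own domain for $F^n$, and over the domain of $x$ for $\mathrm{Plate}_x$. For a subexpression, let $\bar z$ list the logical variables introduced by the operations enclosing it. Every predicate created for that subexpression takes $\bar z$ as its first arguments, and is always used with them. We omit these arguments below.

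The translation maintains the following invariant. Fix $\bar z$ and the predicates created outside a subexpression. Summing over the predicates created inside then gives the value of the subexpression, times a positive factor depending only on $n$.

- The sum $\sum_b$ becomes a Boolean node for a new predicate $B_b$. The sum $\sum_x\binom nx$ becomes a counting node for a new predicate $R_x(y)$ on the domain of $x$. A product becomes an And node.
- For $2^P$, consider a monomial with coefficient $a$. Form a conjunction containing $B_b$ for each Boolean factor $b$, $R_x(y)$ for each count or parameter factor $x$, and $\mathit{All}(y)$ for each factor $n$, with a fresh $y$ each time. Add $\mathit{All}(z)$ for every $z$ in $\bar z$. For fixed $\bar z$, the number of true groundings is the monomial. The negation of this conjunction is a clause. With weight $-a\ln2$, it contributes the required factor times a function of $n$.
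- The expression $\mathrm{Pick}(b,x)$ becomes a counting node for a new predicate $S(y)$ on the domain of $x$ (one node per block if $x$ is a parameter). Its exponent is translated as above, using $S(y)\wedge R_x(y)$ for $i$ and $S(y)\wedge\neg R_x(y)$ for $j$.
- The power $F^n$ becomes an edge with decomposer $z$ above $F$. The copies are independent because all predicates created below take $z$ as an argument.
- The expression $\mathrm{Plate}_x(F)$ becomes an edge with decomposer $z$ above $\sum_b2^{-n(b-r)^2}F$, where $r$ is the atom $R_x(z)$. The $x$ objects with $r=1$ each contribute $F_1+2^{-n}F_0$. The others each contribute $F_0+2^{-n}F_1$.

It remains to bound the degree. A subtree mentions an outer predicate $R_x$ only if $x$ is free in its subexpression. In a Plate, the clauses containing $r$ form a separate branch, so they do not put $R_x$ in the context of $F$. Outside Pick, every cluster therefore has at most $w$ unobserved counting nodes, each on its own domain. A Pick cluster contributes $2^2-1=3$, or at most $2$ if $x$ is a parameter. ∎

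**A.2 Operations on Coins (Lemma 3.2).**

Proof: (a) We have $\mathrm{Pick}(1,x)=x+O(2^{n-n^2})$ and $\mathrm{Pick}(0,x)=n-x+O(2^{n-n^2})$, which gives $x/n$. The expression $\sum_x\binom nx2^{-n^2(x-1)^2}\mathrm{Pick}(b,x)$ gives $1/n$, with $C(n)=n^2$. The expression $2^{-n(b-b')^2}$ gives the Boolean variable $b'$.

For $g$, let $M$ be a common denominator of its values on $\{0,1\}^t$. Introduce Boolean variables $d_1,\dots,d_M$. Let $V$ be 0 when exactly one $d_i$ is 1 and $b=[i\le Mg(b_1,\dots,b_t)]$, and let $V$ be 1 otherwise. Like every Boolean function, $V$ is an integer polynomial. If $F^{(i)}$ represents $p_i$ with accuracy $K$ and normalizer $C_i$, then

$$\sum_{b_1,\dots,b_t}\ \sum_{d_1,\dots,d_M}2^{-nV}\prod_iF^{(i)}_{b_i}$$

represents $g(p_1,\dots,p_t)$ with accuracy $K$ and normalizer $M\prod_iC_i$.

(b) Represent $p$ by $F$ with accuracy $K+2$, and $q$ by $G$ with accuracy $K$. Use $\sum_x\binom nx\mathrm{Plate}_x(F)\,G$. After normalization, the two bases in the Plate differ from $p$ and $1-p$ by at most $\epsilon=O(n^{-K-2})$. The weight of a fixed $x$ therefore has error at most

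$$\binom nx\Big((p+\epsilon)^x(1-p+\epsilon)^{n-x}-p^x(1-p)^{n-x}\Big)\le(1+2\epsilon)^n-1=O(n\epsilon).$$

These errors sum to $O(n^{-K})$. The error of $G$ adds $O(\nu n^{-K})$. Divide by $\nu\ge1$.

(c) Choose $d\ge0$ bounding the total degree of $P$ in $n$ and the counts, so that $P=O(n^d)$. Let $L=2d+K$. Let $M$ be a positive integer bounding the sum of the absolute coefficients of $P$, and put $N=Mn^L$. Each monomial of $P$, divided by $n^L$, is a product of basic coins from (a). Hence

$$\tfrac12(1+P/N)\ \text{ is a }w\text{-coin}.\tag{2}$$

Represent it by $F$ with accuracy $K+L$. Then $F_1^N$ is an expression, obtained from $L$ powers and an $M$-fold product. It equals

$$(C/2)^N\big(1+P/N+O(n^{-K-L})\big)^N=(C/2)^N\exp\big(P+O(n^{-K})\big).\qquad∎$$

**A.3 The Threshold Coin (Lemma 3.3).**

Proof: Fix $K\ge1$ and put $L=3K+1$.

*Cancelling the binomial coefficient.* For $a\in[n]$, let $u=2a-n$ and $h(u)=\ln\binom na$. Then

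$$h(u)-h(u+2)=\ln\Big(1+\frac{u+2}n\Big)-\ln\Big(1-\frac un\Big).$$

Let $D(u)$ be the right side with each logarithm replaced by its Taylor polynomial of degree $L$. Let $H$ be the polynomial in $u$ with $H(0)=0$ and $H(u+2)-H(u)=D(u)$. It is a rational combination of terms $u^i/n^l$ with $i\le l+1$. So $H(u)=O(n)$ for $|u|\le n$.

In the window $|u|\le n^{3/5}$, each step changes $h+H$ by $O(n^{-2(L+1)/5})$, and there are $O(n^{3/5})$ steps. Hence, for some $C_0(n)>0$,

$$\binom nae^{H(u)}=C_0(n)\big(1+O(n^{-K})\big)\quad\text{in the window}.\tag{3}$$

Since $0\le h\le n$, the left side is at most $C_0(n)e^{O(n)}$ everywhere.

*The expression.* Put $v=2a'-n$ and $s=(2b-1)(2j-n)$. Apply Lemma 3.2(c) to

$$P=H(u)+H(v)-(s-u^2-v^2)^4/n^3$$

to obtain an expression $E$. Set $F=\sum_{a,a'}\binom na\binom n{a'}E$. This has width 3.

If $u$ or $v$ is outside the window, then $u^2+v^2-s\ge(u^2+v^2)/2\ge n^{6/5}/2$. The sum of $\exp(-(s-u^2-v^2)^4/n^3)$ over all such integer pairs is $\exp(-\Omega(n^{9/5}))$. This remains negligible after multiplication by $e^{O(n)}$. By (3),

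$$F=C_1(n)\Big(\big(1+O(n^{-K})\big)\Sigma+O(n^{-K})\Big),\qquad\Sigma=\sum_{u,v\in n+2\mathbb Z}e^{-(s-u^2-v^2)^4/n^3}.$$

*Evaluating the sum.* Put $t=s/n^{3/4}$, so that $|t|\le n^{1/4}$. Define $g(\xi)=\kappa(|\xi|^2-t)$ on $\mathbb R^2$. Then $\Sigma$ is the sum of $g$ over a translated square lattice of spacing $\eta=2n^{-3/8}$. Poisson summation and the bound $|\hat g(\zeta)|\le(2\pi|\zeta|)^{-2L}\|\Delta^Lg\|_1$ give

$$\eta^2\Sigma=\int g+O\big(\eta^{2L}\|\Delta^Lg\|_1\big).$$

On functions of $\rho=|\xi|^2$, the Laplacian acts as $4\rho\,\partial_\rho^2+4\,\partial_\rho$. So $\Delta^Lg$ is a fixed combination of terms $\rho^i\kappa^{(l)}(\rho-t)$ with $i\le L$. Its $L^1$ norm is therefore $O((1+|t|)^L)=O(n^{L/4})$, and the error above is $O(n^{-L/2})=O(n^{-K})$. Finally,

$$\int g=\pi\int_0^\infty\kappa(t-\rho)\,d\rho=\Big(\pi\int_{\mathbb R}\kappa\Big)\Phi(t).$$

Thus $F=C(n)(\Phi(t)+O(n^{-K}))$, with $C(n)$ independent of $j$ and $b$. Changing $b$ negates $t$, and $\Phi(-t)=1-\Phi(t)$. ∎

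**A.4 Amplification (Lemma 3.4).**

Proof: Let $A(p)=\mathbb E\,\sigma(J)$ for $J\sim\mathrm{Bin}(n,p)$. By Lemma 3.2(b) with $\nu=1$, $A(p)$ is a $w$-coin in the same variables as $p$. So is every fixed iterate.

The function $A$ is increasing and satisfies $A(1-p)=1-A(p)$. Its derivative is

$$A'(p)=n\,\mathbb E\big[\sigma(J'+1)-\sigma(J')\big],\qquad J'\sim\mathrm{Bin}(n-1,p).$$

If $|p-\frac12|\le n^{-1/4}$, Chebyshev's inequality gives $|2J'-n|\le3n^{3/4}$ with probability at least $\frac12$. On this event the increment is at least $2\gamma n^{-3/4}$, where $\gamma=\Phi'(4)>0$. Hence, for $0\le\beta\le\frac12$,

$$A(\tfrac12+\beta)-\tfrac12\ \ge\ \gamma\min(n^{1/4}\beta,\,1).$$

Take $d$ to be an integer. After $4d+1$ iterations, a bias of at least $n^{-d}$ has become at least $\gamma$. In one more iteration, Hoeffding's inequality gives $2J-n\ge\gamma n$ except with probability $e^{-\Omega(n)}$, and then $\sigma(J)=1-e^{-\Omega(n)}$. Negative bias is symmetric. The last iterate is thus within $e^{-\Omega(n)}$ of $[p>\frac12]$, so the latter is also a $w$-coin.

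For $[P>0]$, apply this to the coin (2) for the polynomial $2P-1$, which is never zero. For equality, use $[P=0]=(1-[P>0])(1-[-P>0])$. ∎

**A.5 Uniform Weights (Lemma 3.5).**

Proof: Let $J\sim\mathrm{Bin}(n,x/n)$. Then $\mu(x)=\Pr(J=x)$, which is a coin by Lemmas 3.2(b) and 3.4. By Chebyshev's inequality, at most $3\sqrt n$ values of $J$ carry probability at least $3/4$. Since $x$ is a mode, $\mu(x)\ge1/(4\sqrt n)$.

Let $\bar y,\bar y'$ each consist of five independent $\mathrm{Bin}(n,\frac12)$ counts, and put $S(\bar y)=\sum_{i=1}^5(n+1)^{i-1}y_i$. Define

$$U(\bar y)=\Pr_{\bar y'}\big(S(\bar y')\le S(\bar y)\big),\qquad\omega(x)=\mathbb E_{\bar y}\big(1-\mu(x)U(\bar y)\big)^n.$$

The comparison has ten count variables and is an 11-coin. Each average is an application of Lemma 3.2(b). So is the $n$th power, because $p^n=\Pr(\mathrm{Bin}(n,p)=n)$. Hence $\omega$ is an 11-coin.

The map $S$ is injective, so each of its values has probability $O(n^{-5/2})$. Thus $\omega(x)$ is a right Riemann sum, of mesh $O(n^{-5/2})$, for a monotone $[0,1]$-valued function:

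$$\omega(x)=\int_0^1(1-\mu t)^n\,dt+O(n^{-5/2})=\frac{1-(1-\mu)^{n+1}}{(n+1)\mu}+O(n^{-5/2}).$$

Multiply by $(n+1)\mu$ and use $(1-\mu)^{n+1}\le e^{-\sqrt n/4}$. ∎

**A.6 Formulas (Theorem 3.6).**

Proof: We use induction on the formula. Lemma 3.4 handles atoms, and Lemma 3.2(a) handles connectives. For $\mathsf{More}\,x\,(\phi,\psi)$, Lemma 3.2(a) gives the $k$-coin

$$q=\tfrac12+\tfrac16\,\omega(x)\big(2[\phi]-2[\psi]-[x=0]\big).$$

Apply Lemma 3.2(b) with $p=x/n$, for which $\nu=\sum_x\mu(x)\in[1,n+1]$. By Lemma 3.5, the resulting coin is

$$\frac12+\frac{2\,\#\{x:\phi\}-2\,\#\{x:\psi\}-1+O(n^{-1/2})}{6\nu(n+1)}.$$

It has at most $k-1$ count variables. It differs from $\frac12$ by at least $n^{-3}$, and it exceeds $\frac12$ exactly when the quantified formula holds. Lemma 3.4 completes the induction.

For a sentence, take an expression $F$ of accuracy 1. For large $n$, the correct value of $b$ has at least twice the weight of the other. Apply $F\mapsto F^n$ a total of $K+1$ times, and then Lemma 3.1. Every step is effective. ∎

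**Remark A.1** The number of logical variables in a clause is at most the nesting depth of (E3) plus the number of non-Boolean factors in a monomial. For the coin of a formula, this number is bounded by a function of the accuracy and the quantifier depth alone. Indeed, there are finitely many atoms up to renaming. A connective adds no (E3) operation, uses only monomials with one non-Boolean factor, and asks the same accuracy of its arguments. A quantifier surrounds its arguments with a construction that depends only on the accuracy.

## B Proof of the Linear Law

**B.1 Programs (Lemma 4.1).**

Proof: Index bit positions by pairs from $[n]$. Each operation is a uniform $\mathrm{TC}^0$ function of at most $n+1$ integers with at most $n^2$ bits. Powers and binomial coefficients use iterated multiplication and division. By Fact 2.1, each operation has fixed formulas defining its output from relations that hold its inputs. The initial functions have fixed formulas too. Let $c_0$ bound the widths of these finitely many formulas.

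Proceed by induction on the program, replacing each input relation by the formula already built for that input. The at most $w$ program variables are carried along as additional free variables. A subformula from the outer formula gains at most $w$ free variables, and a subformula of an inserted formula gains none. The width therefore stays at most $w+c_0$. ∎

**B.2 Evaluating a Model (Theorem 4.2).**

Proof: We first choose coordinates that need not change between nodes. For a block and a nonempty set $A$ of unobserved counting nodes over it, let $m_A$ be the number of objects that satisfy every predicate in $A$. Let $m_\emptyset$ be the block size, a parameter. A cluster has at most $w$ coordinates $m_A$ with $A\ne\emptyset$. By inclusion–exclusion, they correspond bijectively to its cell sizes, which are integer linear forms in them and the block sizes.

The coordinates of a child's context are a subset of those of its parent's cluster. At a counting node $R$, the sum in (1) becomes a sum over the new coordinates $m_{A\cup\{R\}}\in[n]$, with inadmissible terms set to zero. The finite state is handled by finitely many separate functions.

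Expand each $N_f$ into monomials. Then $\lambda_f^{N_f}$ is a product of iterated powers of $\lambda_f^{\pm1}$, with cell sizes as exponents. Hence $Z$ is obtained from positive rational constants and binomial coefficients by a fixed number of the following operations: sums of at most $n+1$ terms, products of two terms, and powers with exponent at most $n$. At most $w$ variables occur at any point, and all values are nonnegative.

Reducing modulo $\ell$ after each operation gives a $w$-program for the residue. Its integers have $O(n\log n)$ bits.

For PRECISE, let $t$ be the cube of the bit length of $n$. Represent a nonzero number as $M2^E$ with $2^{t-1}\le M<2^t$. Perform products and powers exactly on the mantissas, using at most $nt$ bits, and then truncate. For a sum, find the largest exponent $E^*$ of a nonzero term, add the integers $\lfloor M/2^{\min(E^*-E,\,t)}\rfloor$, and renormalize. All of these are program operations, and the exponents $E$ stay polynomially bounded in $n$.

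Each operation introduces relative error $O(n2^{-t})$. Measure errors by the absolute logarithm of the ratio to the true value. A nonnegative sum inherits at most the largest error of its terms, a product adds errors, and a power multiplies the error by at most $n$. The final error is $n^{O(1)}2^{-t}$, which is small enough for large $n$. ∎

**B.3 Changing the Radix (Lemma 4.3).**

Proof: Take a sentence of width $k$ over $[N]$, and let $n=\lceil N^{1/r}\rceil$. Write each variable as $r$ digits in base $n+1$. Supply the digits of $N$ and of the parameters as parameters. Atoms become integer comparisons. A quantifier becomes a comparison of two $r$-fold sums, restricted to values at most $N$. This is an $rk$-program. By Lemma 4.1, the sentence has exponent at most $\tau(rk+c_0)/r$.

For the second inequality, take a sentence over $[n]$ written with $rk$ variable names. Let $N=(n+1)^r-1$, and make $n$ a parameter. Regard the names as the digits of $k$ variables $X_1,\dots,X_k\in[N]$. Atoms are evaluated by extracting digits. To count the values of digit $l$ of $X_i$ that satisfy $\phi$, use

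$$\sum_{Y\in[N]}[\,Y\text{ agrees with }X_i\text{ outside digit }l\,]\cdot[\phi](X_1,\dots,X_{i-1},Y,X_{i+1},\dots,X_k).$$

This gives a $(k+1)$-program over $[N]$. The sentence therefore has exponent at most $r\,\tau(k+c_0+1)$. ∎

**B.4 The Linear Law (Theorem 4.4).**

Proof: Put $\alpha=\sup_{k\ge1}\tau(k)/k\in[0,1]$. Since $\tau$ is nondecreasing, the first inequality of Lemma 4.3 gives $\liminf_m\tau(m)/m\ge\tau(k)/k$ for every $k$. So $\tau(m)/m\to\alpha$. Divide the second inequality by $r$ and let $r\to\infty$ to get $\alpha k\le\tau(k+c_0+1)$. Therefore

$$\alpha(k-c_0-1)\le\tau(k)\le\alpha k.\tag{4}$$

Let $c=\max(11,c_0+1)$. In what follows, the finitely many instances with small $n$ are handled by table lookup.

*Upper bound.* By Theorem 4.2 and Lemma 4.1, a PRECISE answer consists of $(\log n)^{O(1)}$ bits. Each is defined by one of finitely many sentences of width at most $w+c_0$, with the bit position as a parameter. Repetition reduces the failure probability at polylogarithmic cost. Hence

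$$\theta_{\mathrm{PRECISE}}(w)\le\tau(w+c_0)\le\alpha(w+c).$$

A PRECISE answer also solves ROUGH$_K$. Applying it to the two models in which $Q$ is observed, whose degrees are at most $w$, solves QUERY.

*Lower bound.* This is trivial for $w\le c$. Otherwise take a sentence of width at most $w$, and its model from Theorem 3.6. A QUERY answer decides the sentence. So do ROUGH$_K$ answers for the two models in which $Q$ is observed, each boosted by taking a median. Their partition functions differ by a factor of at least $2^{n^{K+1}}$, and the estimates distort this ratio by at most $2^{2n^K}$. Finally, a PRECISE answer is a ROUGH$_K$ answer. For every task, then, $\theta_{\mathcal T}(w)\ge\tau(w)\ge\alpha(w-c)$ by (4). ∎

## C Proofs of the Applications

**C.1 Corollary 5.1.**

Proof: Theorem 4.4 gives $\alpha\le\beta$, and then the bound for PRECISE. Write $\lambda_f=a_f/b_f$, and let $G_f$ be the total number of groundings of $f$. The integer $Z\prod_fb_f^{G_f}$ has $O(n^v)$ bits. It is determined by its residues modulo the primes up to $O(n^v)$, even after omitting those that divide some $a_fb_f$. By Theorem 4.2, Lemma 4.1 and (4), each residue can be computed with exponent at most $\beta(w+c)$. Error reduction and fast Chinese remaindering add polylogarithmic factors. ∎

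**C.2 Theorem 5.2.**

Proof: Fix $r$ and let $n=2^{\lceil m/r\rceil}-1$. Store $x$ in $r$ variables and $y$ in $ar$ parameters. Supply the offsets of these pieces as further parameters. The statement "bit $i$ of $xy$ is 1" is a disjunction over the pieces. It has width $r+O(1)$ and constant quantifier depth.

For large $m$, the string $xy$ has length at most $(\log n)^2$. Substituting into the formula of Fact 2.2 gives a formula $\chi(x_1,\dots,x_r)$ for $xy\in\mathcal L$. Its width is at most $r+c'$, where we take $c'\ge11$. Neither $c'$ nor its quantifier depth depends on $r$.

Represent $[\chi]$ by $F$ with accuracy 4 and normalizer $C$. Apply Lemma 3.1 to

$$G_b=2^{n^2b}\sum_{x_1,\dots,x_r}\ \prod_i\binom n{x_i}\,F_b^{\,n^3}.$$

The degree is at most $r+c'$. By Remark A.1, the number of logical variables per clause is bounded independently of $r$.

The quantity $(F_b/C)^{n^3}$ is $1+o(1)$ when $b=[\chi]$, and at most $2^{-n^3}$ otherwise. If a solution exists, then $G_1/G_0\ge2^{n^2-rn-2}$. If none exists, then $G_1/G_0\le2^{n^2+rn-n^3+1}$. So QUERY decides the search problem.

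A QUERY algorithm with running time $O(n^d)$ thus solves it in time $O(2^{dm/r})$, which forces $d\ge\delta r$. Theorem 4.4 now gives $\alpha(r+c'+c)\ge\delta r$. Let $r\to\infty$. ∎

**C.3 Theorem 5.3.**

Proof: If $\alpha=0$, then by (4) every sentence has exponent 0, so widths do not matter. Let the curve have prime order $q$, and let $G\ne O$ and $G'$ be the given points. Assume that $p$ is large. Put $n=p^2$ and $m=\lceil\log_2p\rceil$, and supply the curve and points as parameters.

*Sums of points are definable.* On a short Weierstrass curve of odd order with $p>3$, three fixed integer polynomials in the curve coefficients and projective coordinates compute the sum of every pair of $\mathbb F_p$-points [3, 14]. So, for an absolute constant $B$, each coordinate of a sum of $2^h$ points is given by an arithmetic formula of size at most $B^h$. Choose $h=\lfloor\log_Bm\rfloor$.

Expand this formula as a sum of products, one for each parse tree. (A parse tree keeps one child of each addition and all children of each multiplication.) A parse tree is a string of at most $m$ bits, hence an element of $[n]$. Recognizing parse trees and listing their factors takes space $O(\log m)$, so both are definable by Fact 2.2. By Fact 2.1, the sum of products modulo $p$ is definable.

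Since $2^h=m^{\Omega(1)}$, a constant number of rounds defines the sum of any definable list of $m^{O(1)}$ points.

*Reduction to short sums.* We adapt the powering method of [8]. Let $D$ be the shortest product of initial primes with $D\ge q$, and supply it as a parameter. Its $s$ prime factors are $O(m)$, so $D\le n$ and $q\nmid D$. For each prime $d\mid D$, let $G_d$ be the unique point with $dG_d=G$. This point is definable, and so is

$$R(A,t)=\sum_{d}(A\bmod d)\,G_d-tG\qquad(0\le A<D,\ \ 0\le t\le s).$$

Its logarithm to base $G$ is $\sum_d(A\bmod d)\,d^{-1}-t$ modulo $q$.

By partial fractions and the Chinese remainder theorem, every fraction $A'/D$ with $0\le A'<D$ has this form. These fractions cover all residues modulo $q$. Hence $R(A,t)=G'$ for some pair $(A,t)$. For each $t$, binary search on the parameter $e$ in the sentence $\exists A<e\,(R(A,t)=G')$ finds such a pair if there is one. This takes $m^{O(1)}$ evaluations, each in time $O(p^\varepsilon)$ for any chosen $\varepsilon>0$. ∎

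**C.4 Theorem 5.4.**

Proof: By (4), some sentence $\phi$ has exponent greater than $d$. Given a Turing machine $T$ with binary alphabet, construct a sentence $H_T$ saying that $T$ halts on empty input within $\log_2\lfloor\log_2n\rfloor$ steps. This is effective: apply Fact 2.2 to one logspace language, whose inputs are a machine's code followed by $\lfloor\log_2n\rfloor$ ones.

Compile $\phi\wedge H_T$ by Theorem 3.6. If $T$ never halts, then 0 is a valid QUERY answer for all large $n$, and the exponent is 0. If $T$ halts, then QUERY decides $\phi$ for all large $n$, and the exponent exceeds $d$. An algorithm separating the two cases would solve the halting problem. ∎
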